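\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{geometry}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\AR}{\mathrm{AR}}
\newcommand{\EC}{\mathrm{EC}}
\newcommand{\SC}{\mathrm{SC}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\kDIV}{k\mbox{-}\mathrm{DIV}}
\DeclareMathOperator{\sgn}{sgn}

\title{Committees of Peers That Represent Every Voter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

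\begin{abstract}
A small committee of voters decides on behalf of a large population. A random committee is known to keep the \emph{average} disutility close to optimal. We ask what a committee can guarantee to \emph{each} voter. A voter's cost is the expected distance from her ideal outcome to the decision, and a member may hold several seats.

Suppose that ideal outcomes and decisions lie in a finite metric space of negative type; this covers rankings, and binary issues under arbitrary logical constraints. We show that, under one fixed internal rule, every lottery over outcomes is Pareto dominated up to a factor $(1+\sqrt{2/k})^2$ by some committee with $k$ seats. If the committee must be selected from the pairwise distances between voters, the most diverse committee approximates the optimal cost of the worst-off voter within $\frac54+\frac2k$. On binary issues and on rankings, no distance-based rule with a bounded committee beats $\frac54$.

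For unconstrained binary issues, we determine the optimal ratio for every $k$ and every $t$, when the rule knows how often each group of at most $t$ voters agrees. It is the value of a one-issue linear program, it is attained by a weighted sortition, and it equals $1+\Theta\big(\frac1t+\frac1{\sqrt k}\big)$. As $k$ grows, it tends to $1+2E_t$, where $E_t$ is the error of the best uniform approximation of $|y|$ on $[-1,1]$ by polynomials of degree at most $t$.
\end{abstract}

\section{Introduction}\label{sec_intro}

Can a few voters decide for a whole population without sacrificing any of its members? How much must be known about the population in order to find them?

We study these questions in the model of \citet{MST}. Voters have opinions on many binary issues, a committee of $k$ of them takes the decisions, and a voter's cost is the number of issues decided against her. Meir et al.\ proved that $k$-sortition, a uniformly random committee voting by majority, has total cost within $1+\Theta(1/\sqrt k)$ of the optimum. They also proved that knowing how much each pair of voters disagrees does not improve this worst-case ratio, when issues are many and are voted on separately.

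Their guarantee concerns the sum of the costs. A voter with unusual views hardly affects this sum and is almost never drawn. She may lose every vote, even though some outcome would let everybody win half of them. Meir et al.\ explicitly set the representation of minorities aside, and they name rankings and interdependent issues as a long-term goal. This paper takes up both.

It is not clear in advance that a small committee can do the job. There is now one requirement per voter, and the size of the committee should depend neither on the number of voters nor on the number of issues. The obvious plan is to find a few voters such that every outcome that is nearly best for the worst-off among them is nearly best for the worst-off in the population. For $\ell_1$ distances, such a set can be exponentially large in the dimension \citep{CGJK}. We show that a small committee suffices nevertheless, if its internal rule is chosen well, and we determine the price of limited information.

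\subsection{Our results}

Throughout, costs are taken in expectation over the randomness of the rule, and a voter may hold several of the $k$ seats. The first two results apply whenever the outcomes, including the voters' ideal ones, form a finite metric space of negative type. Examples are binary issues with arbitrary logical constraints and rankings with the Kendall distance.

First, small committees reach the entire Pareto frontier. There is a fixed internal rule such that, for every profile and every lottery $\sigma$, some committee gives \emph{every} voter at most $(1+\sqrt{2/k})^2$ times her cost under $\sigma$ (Theorem~\ref{th_pareto}). Thus $O(1/\varepsilon^2)$ seats suffice to approximate any monotone homogeneous objective within $1+\varepsilon$.

Second, suppose that the rule sees only the distances between voters, as in \citet{MST}, and is judged by the cost of the worst-off voter. Then the committee with the largest total pairwise distance achieves the ratio $\frac54+\frac2k$. No distance-based rule, for any fixed $k$, does better than $\frac54$ on binary issues or on rankings (Theorem~\ref{th_div}). For unconstrained issues the internal rule is simple: a minority holding a share $p$ of the seats wins an issue with probability $2p^2$.

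Our main result solves the design problem for unconstrained binary issues at every level of information. Suppose the rule knows, for each group of at most $t$ voters, on how many issues the group is unanimous. For all $k$ and $t$, the optimal ratio for the worst-off voter is the value of a linear program about a single issue, and a sortition with suitably weighted lots attains it (Theorem~\ref{th_exact}). The lower bound allows arbitrary internal rules, including those that look at all issues together. Theorem~\ref{th_values} evaluates the program:

\begin{center}
\begin{tabular}{ll}
\toprule
Information used by the rule & Optimal ratio for the worst-off voter\\
\midrule
none ($t=1$) & $2$, for every $k$\\
pairwise distances ($t=2$) & $5/4$, for all sufficiently large $k$\\
groups of $t$ voters & tends to $1+2E_t$ as $k\to\infty$\\
groups of $t>k$ voters & $\rho_k=1+\Theta(1/\sqrt k)$\\
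\bottomrule
\end{tabular}
\end{center}

Here $E_t$ is the error of the best approximation of $|y|$ by polynomials of degree at most $t$, so that $1+2E_t\approx 1+0.56/t$ for large $t$. The number $\rho_k$ is the large-population ratio of $k$-sortition for the \emph{total} cost. The last row therefore says that the exact guarantee which sortition gives to the average voter can be extended to the worst-off voter. The second row says that beyond a constant size, more seats are useless unless more is known about the population.

\paragraph{Structure of the paper}
Section~\ref{sec_model} sets up the model. Section~\ref{sec_pareto} shows that good committees exist, Section~\ref{sec_div} selects them from distances, and Section~\ref{sec_exact} finds the optimal rules for binary issues. Section~\ref{sec_discussion} discusses the assumptions. The longer proofs are sketched where the results are stated and are given in full in Appendices~\ref{app_pareto}, \ref{app_div}, and~\ref{app_exact}.

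\subsection{Related literature}

The closest work is \citet{MST}. We take from it the notion of a distance-based committee rule and the idea of defeating such rules with equidistant voters. Their hard profiles are symmetric in all voters; ours contain one voter who only looks like the others. The total cost of a random panel's decision has since been bounded in general metrics by \citet{CMP} and \citet{BFPV}, and in $\ell_1$ and $\ell_2$ by \citet{CK} and \citet{CKP}. \citet{BFPV} also transfer approximate core fairness from the panel to the population in participatory budgeting, with a panel size that grows with the number of projects. Another line of work measures a voter's cost by her distance to the committee members rather than to their decision \citep{EKMPS,EM,PS}.

Minimizing the largest Hamming distance to the voters is known as minimax approval voting \citep{BKS} and as the closest string problem. Both have approximation schemes \citep{LMW,BS}, which read every voter's opinion on every issue. The same is true of rules for fair public decisions \citep{CFS}. \citet{CGJK} complement their exponential lower bound with subsets of dimension-free size that preserve the optimal \emph{value}. Our committees have to produce the decision itself.

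\paragraph{Techniques}
Our exchange argument is a local-search form of the sparse approximation method for smallest enclosing balls \citep{BC,Clarkson}; in Theorem~\ref{th_pareto} it is combined with the smoothing of \citet{Nesterov}. For unconstrained binary issues, a version of that theorem with additive error and signed weights follows from the regularity lemma of \citet{TTV}. The link between maximal diversity and enclosing balls is known \citep{POP}, and local search for diversity in negative type was analyzed by \citet{CEZ}. The duality between matching moments and polynomial approximation of $|y|$ is familiar from nonparametric estimation \citep{LNS,CL}.

\section{The model}\label{sec_model}

Outcomes form a finite metric space $(Z,d)$. Each voter $i\in[n]=\{1,\dots,n\}$ has an ideal outcome $x_i\in Z$, and $X=(x_1,\dots,x_n)$ is the profile. We write $\Delta(A)$ for the set of probability distributions on $A$ and call the elements of $\Delta(Z)$ lotteries. For signed measures $a,b$ on $Z$, put
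$$d(a,b)=\sum_{z,z'\in Z}a(z)\,b(z')\,d(z,z').$$
As an argument of $d$, an outcome $z$ stands for the point mass $\delta_z$, and a weight vector $w\in\Delta([n])$ stands for $\sum_i w_i\delta_{x_i}$. The \emph{cost} of voter $i$ under a lottery $\pi$ is $d(x_i,\pi)$. Lotteries satisfy the triangle inequality $d(\pi,\pi')\le d(\pi,\sigma)+d(\sigma,\pi')$, although $d(\pi,\pi)$ need not vanish.

\begin{definition}[negative type]
The space $(Z,d)$ has negative type if $d(a,a)\le0$ for every signed measure $a$ of total mass zero.
\end{definition}

\begin{example}[issues and rankings]
By \emph{binary issues} we mean $Z=\{-1,1\}^m$ with the Hamming distance $d(z,z')=\frac12\sum_j(1-z_jz'_j)$. It has negative type, because $d(a,a)=-\frac12\sum_j\big(\sum_z a(z)z_j\big)^2$ when $a$ has mass zero. So does every subset of it, that is, every system of logical constraints on the issues. Rankings with the Kendall distance are such a subset, with one issue for each pair of items. Finite subsets of $\ell_1$ and $\ell_2$ are further examples \citep{DL}.

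For binary issues, the \emph{margin} of a weight vector $w$ on issue $j$ is $y_j(w)=\sum_iw_ix_{i,j}\in[-1,1]$, so that $d(w,z)=\frac12\sum_j\big(1-y_j(w)z_j\big)$.
\end{example}

\paragraph{Classes of committee rules.}
\begin{definition}[committee rules]
A $k$-committee rule $g$ assigns to each profile a distribution over pairs $(C,h)$, where $C\in[n]^k$ lists the holders of the $k$ seats and $h:Z^k\to\Delta(Z)$ is an internal rule. The decision is drawn from $h$ applied to the ideal outcomes of the seat holders. The resulting lottery is denoted by $\pi_g(X)$.
\end{definition}

Holding several seats amounts to having an integer voting weight. \citet{MST} allow weights inside $h$, so for binary issues and $n\ge k$ this is their class of rules. We often identify a committee with its vector of seat shares $\mu\in\Delta([n])$.

If $h$ could depend on $X$ freely, it could ignore the committee and announce the optimum. Section~\ref{sec_pareto} rules this out by fixing $h$ in advance. The later sections restrict the information instead.

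\begin{definition}[distance-based and $t$-local rules]
For given $Z$ and $n$, a rule is distance-based if the distribution of $(C,h)$ depends on $X$ only through the distances $d(x_i,x_{i'})$. A rule for binary issues is $t$-local, $t\ge1$, if this distribution depends only on the numbers $A_S$, $1\le|S|\le t$, where $A_S$ counts the issues on which the voters in $S\subseteq[n]$ are unanimous.
\end{definition}

A $1$-local rule knows nothing about the profile, and a $2$-local rule is a distance-based one. Put $N_S=\sum_j\prod_{i\in S}x_{i,j}$. The identities $A_S=2^{1-|S|}\sum_{T\subseteq S,\,|T|\text{ even}}N_T$ form a triangular system, so a $t$-local rule knows exactly the numbers $N_S$ with $|S|\le t$ even. Expanding the powers of $y_j(w)$, we see that such a rule knows the function
\begin{equation}\label{eq_known}
w\mapsto\sum_j\Gamma\big(y_j(w)\big)\qquad\text{for every even polynomial $\Gamma$ of degree at most $t$.}
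\end{equation}

\paragraph{Guarantees for every voter.}
\begin{definition}[approximation ratio]
The egalitarian cost of a lottery is $\EC(\pi)=\max_i d(x_i,\pi)$, and $\opt(X)=\min_{\sigma\in\Delta(Z)}\EC(\sigma)$. The approximation ratio of $g$ is
$$\AR(g)=\sup_X\frac{\EC\big(\pi_g(X)\big)}{\opt(X)},$$
with $0/0=1$ and $c/0=\infty$ for $c>0$. The supremum is over all numbers of voters and, for binary issues or rankings, over all numbers of issues or items.
\end{definition}

Our upper bounds hold in a stronger form. Call $\tau\in\R^n$ a vector of \emph{feasible targets} if some lottery $\sigma$ has $d(x_i,\sigma)\le\tau_i$ for all $i$. A rule that is told $\tau$, but not $\sigma$, \emph{meets feasible targets within $\rho$} if it gives each voter $i$ a cost of at most $\rho\tau_i$ whenever $\tau$ is feasible. All our rules are unaffected by adding a constant to all targets. Run with $\tau=0$, they behave as if every target were $\opt(X)$, and so have approximation ratio at most $\rho$.

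We also consider the \emph{maxmin objectives} $\SC_W(\pi)=\max_{v\in W}d(v,\pi)$, where $W\subseteq\Delta([n])$ is nonempty, closed and convex. They include the average cost, the egalitarian cost, the average cost of the worst-off among given groups, and the generalized Gini costs.

\begin{example}[a lone dissenter]\label{ex_dissenter}
Let $n-1$ voters agree on all $m$ issues and let the last voter oppose them on all. A fair coin gives everybody the cost $m/2$. Under $k$-sortition, the dissenter's cost is at least $(1-k/n)m$, which is almost twice as much.
\end{example}

\section{Small committees can represent every voter}\label{sec_pareto}

Seating the dissenter of Example~\ref{ex_dissenter} is not enough. Under the majority rule, moving one seat can turn her from losing everything into winning everything. We need an internal rule that is close to the majority rule but responds gradually to the seat shares.

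\begin{definition}[hedged median]
For $\eta\in(0,1)$, the hedged median $h_\eta(\mu)$ of a committee $\mu$ is a lottery $\pi$ minimizing
$$F(\mu,\pi)=d(\mu,\pi)-\frac\eta2\,d(\pi,\pi).$$
\end{definition}

\begin{example}[binary issues]\label{ex_hedged}
If $\zeta_j$ is the mean decision on issue $j$, then $F=\sum_j\big[\frac12(1-y_j\zeta_j)-\frac\eta4(1-\zeta_j^2)\big]$ with $y_j=y_j(\mu)$. Hence $\zeta_j$ is $y_j/\eta$ truncated to $[-1,1]$. A majority with margin at least $\eta$ wins, and a closer vote is settled by a biased coin.
\end{example}

\begin{theorem}\label{th_pareto}
Let $(Z,d)$ have negative type, and let $\eta=s/(1+s)$ with $s=\sqrt{2/k}$. For every profile and every lottery $\sigma$, there is a committee $\mu$ with $k$ seats such that
$$d\big(x_i,h_\eta(\mu)\big)\le\Big(1+\sqrt{2/k}\Big)^2\,d(x_i,\sigma)\qquad\text{for all } i\in[n].$$
\end{theorem}

All our deterministic committees come from the next lemma. Let $\mu^{c\to i}$ be the committee obtained from $\mu$ by passing one seat from a member $c$ to a voter $i$. For a function $\Psi$ on committees, put
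$$\partial_i\Psi(\mu)=k\sum_{c:\,\mu_c>0}\mu_c\big[\Psi(\mu^{c\to i})-\Psi(\mu)\big].$$

\begin{lemma}\label{lm_exchange}
Suppose that $a,b\ge0$ and that, for all committees $\mu$, voters $i$, and lotteries $\sigma$,
\begin{equation}\label{eq_exchange}
d\big(x_i,h(\mu)\big)\le a\,d(\mu,\sigma)+b\,d(x_i,\sigma)+\partial_i\Psi(\mu).
\end{equation}
Let $\tau$ be feasible targets, and let $\mu$ be a committee at which $\Psi(\mu)-a\,\mu\cdot\tau$ cannot be increased by passing one seat. Then $d(x_i,h(\mu))\le(a+b)\tau_i$ for all $i$.
\end{lemma}
\begin{proof}
Local optimality gives $\Psi(\mu^{c\to i})-\Psi(\mu)\le a(\tau_i-\tau_c)/k$, so $\partial_i\Psi(\mu)\le a(\tau_i-\mu\cdot\tau)$. For a lottery $\sigma$ that meets the targets, $d(\mu,\sigma)\le\mu\cdot\tau$ and $d(x_i,\sigma)\le\tau_i$. Substitute these three bounds in~\eqref{eq_exchange}.
\end{proof}

\begin{proof}[Proof sketch of Theorem~\ref{th_pareto} (see Appendix~\ref{app_pareto})]
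Take $\Psi(\mu)=\min_\pi F(\mu,\pi)$. To first order, passing a seat from $c$ to $i$ changes $k\Psi$ by the difference between their costs. Negative type makes the hedging term convex, which limits the second-order loss to $d(x_i,x_c)/(\eta k)$. Hedging raises the committee's own cost by a factor of at most $1/(1-\eta)$. This gives~\eqref{eq_exchange} with $a+b=\frac1{1-\eta}+\frac2{\eta k}$, and we optimize over $\eta$.
\end{proof}

\begin{corollary}[all objectives]
In negative type, for any social cost that is a nondecreasing function of the voters' costs and is homogeneous of degree one, some committee with $k$ seats is within $(1+\sqrt{2/k})^2$ of the best lottery.
\end{corollary}

\begin{corollary}[selection by recall]\label{cor_recall}
In the setting of Theorem~\ref{th_pareto}, start from any committee. In each round, let every voter report her cost under the current hedged median, and pass one seat from the best-off member to the worst-off voter. One of the first $T$ committees has egalitarian cost at most $\big((1+\sqrt{2/k})^2+k/T\big)\opt(X)$. The proof is in Appendix~\ref{app_pareto}.
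\end{corollary}

\begin{remark}[the rate]
The order $1/\sqrt k$ cannot be improved by a committee that applies the same neutral rule to each binary issue, however it is selected. Let $n>k$, and let the votes on a uniformly chosen issue be $n$ independent signs with rational mean $y\in(0,1)$. By Lemma~\ref{lm_majority} in Appendix~\ref{app_exact}, the mean decision is at most $y\sqrt k$. A non-member's cost is then at least $(1-y^2\sqrt k)/(1-y)$ times her cost at the outcome $(1,\dots,1)$. This is $1+\Omega(1/\sqrt k)$ for $y$ close to $1/(2\sqrt k)$.
\end{remark}

\section{Diverse committees approach $5/4$, and distances give no more}\label{sec_div}

The recall procedure consults the population many times. We now select the committee once, from distances alone. The rule can no longer tell how much a non-member will suffer, but it does know how far she is from the members. The next lemma bounds the first quantity in terms of the second, for all possible voters at once.

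\begin{lemma}\label{lm_quarter}
Let $(Z,d)$ have negative type. For every $\mu\in\Delta(Z)$ there is a lottery $h^*(\mu)$ such that, for all $x,z\in Z$,
\begin{equation}\label{eq_quarter}
d\big(x,h^*(\mu)\big)\le d(\mu,z)+\tfrac14\,d(x,z)+d(\mu,x)-d(\mu,\mu).
\end{equation}
For binary issues one may decide the issues independently, letting a minority of $\mu$-share $p\le\frac12$ win with probability $2p^2$.
\end{lemma}

The proof, in Appendix~\ref{app_div}, uses the minimax theorem. Against any joint distribution of $(x,z)$, a good reply is a fresh copy of $x$ with probability $\frac14$ and a fresh copy of $z$ with probability $\frac34$.

The last two terms of~\eqref{eq_quarter} compare a voter's distance to the members with the members' distance to each other. If the first is much larger, seating her makes the committee more diverse. This suggests the following rule.

\begin{definition}[$\kDIV$: the most diverse committee]
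Select a committee $\mu$ with $k$ seats that maximizes $d(\mu,\mu)$, and decide by $h^*(\mu)$. If targets $\tau$ are given, maximize $\frac12d(\mu,\mu)-(1+\frac1k)\,\mu\cdot\tau$ instead. In both cases a maximum with respect to passing one seat is enough.
\end{definition}

Before stating the guarantee, we describe the profile that limits it.

\begin{example}[a camouflaged voter]\label{ex_hidden}
There is a large crowd and one special voter. Crowd members vote independently, and the issues are of three kinds, with $\varepsilon$ small.
\begin{center}
\begin{tabular}{llll}
\toprule
Relative number & Crowd's share for $+1$ & Special voter & Good outcome\\
\midrule
$2$ & $1/2$ & $+1$ on half of them & follows her\\
$8$ & $3/4$ & $+1$ on half of them & $+1$\\
$1/(\varepsilon(1-2\varepsilon))$ & $1-\varepsilon$ & $+1$ & $+1$\\
\bottomrule
\end{tabular}
\end{center}
The special voter is unusually contrary on the second kind and unusually conformist on the third. The two effects cancel exactly, and all voters are equidistant. As $\varepsilon\to0$, the good outcome costs $1+2+1=4$ to a crowd member and $0+4+0=4$ to her. A distance-based rule cannot find her, and a committee without her cannot predict her vote on the first two kinds. Her expected cost is then at least $1+4=5$.
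\end{example}

\begin{theorem}\label{th_div}
On every space of negative type, $\kDIV$ meets feasible targets within $\frac54+\frac2k$. In particular,
$$\AR(\kDIV)\le\frac54+\frac2k.$$
For binary issues and for rankings, every distance-based $k$-committee rule $g$ has $\AR(g)\ge\frac54$. For a fixed number $n>k$ of voters, the lower bound is $\frac54(1-\frac kn)$.
\end{theorem}
\begin{proof}[Proof sketch (see Appendix~\ref{app_div})]
With $\Psi(\mu)=\frac12d(\mu,\mu)$, inequality~\eqref{eq_quarter} becomes~\eqref{eq_exchange} with $a=1+\frac1k$ and $b=\frac14+\frac1k$. For the lower bound, we give the special role in Example~\ref{ex_hidden} to a voter who is rarely seated, and shuffle the issues so that their order reveals nothing.
\end{proof}

\begin{corollary}[realized costs]\label{cor_expost}
For binary issues and $0<\varepsilon\le1$, with probability at least $1-n\exp(-\varepsilon^2\opt(X)/3)$ the realized decision of $\kDIV$ with the $2p^2$ rule is within distance $(1+\varepsilon)(\frac54+\frac2k)\opt(X)$ of every voter. Indeed, the committee is deterministic and the issues are decided independently, so the Chernoff bound applies to each voter.
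\end{corollary}

\begin{remark}[maxmin objectives]
In negative type, a distance-based rule achieves $\frac54+\frac2k$ for every objective $\SC_W$. Let $w$ maximize $d(w,w)$ over $W$, so that $d(v,w)\le d(w,w)$ for all $v\in W$ by the first-order condition. Draw the seats independently from $w$ and decide by $h^*$. Since $\E\,d(\mu,\mu)=(1-\frac1k)d(w,w)$, inequality~\eqref{eq_quarter} bounds $\E\,d(v,h^*(\mu))$ by
$$d(w,\sigma)+\tfrac14d(v,\sigma)+\tfrac1kd(w,w)\le\big(\tfrac54+\tfrac2k\big)\SC_W(\sigma)$$
for all $v\in W$ and all lotteries $\sigma$.
\end{remark}

\section{Optimality of weighted sortition}\label{sec_exact}

The voter of Example~\ref{ex_hidden} passes every test that involves two voters, but statistics of four voters would expose her. In this section we consider binary issues and find the best $t$-local $k$-committee rule for all $k$ and $t$.

Let $\B_k$ be the set of functions $\varphi(y)=\E\,H(s_1,\dots,s_k)$, where $H:\{-1,1\}^k\to[-1,1]$ and the $s_\ell$ are independent signs with mean $y$. Thus $\varphi(y)$ is the mean decision of $k$ randomly drawn members on an issue with margin $y$. Consider the one-issue inequality
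\begin{equation}\label{eq_program}
1-x\varphi(y)\le\alpha(1-yz)+\beta(1-xz)+(y-x)\gamma(y)\qquad\text{for all } y\in[-1,1],\ x,z\in\{-1,1\}.
\end{equation}
Here $x$ is a voter's opinion and $z$ is the benchmark decision. The first two terms on the right charge her loss to the benchmark costs of the sampled population and of herself. The last term will be cancelled by the choice of the lots.

\begin{definition}[the one-issue program]
$V(k,t)$ is the minimum of $\alpha+\beta$ subject to~\eqref{eq_program}, over $\alpha,\beta\ge0$, $\varphi\in\B_k$, and odd polynomials $\gamma$ of degree less than $t$.
\end{definition}

The program is linear in $(\alpha,\beta,H,\gamma)$, and its minimum is attained (Appendix~\ref{app_exact}).

\begin{example}[the random dictator]\label{ex_RD}
For $\varphi(y)=y$, $\gamma=0$, and $\alpha=\beta=1$, condition~\eqref{eq_program} is the triangle inequality. Hence $V(k,t)\le2$.
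\end{example}

\begin{definition}[weighted sortition]
Fix an optimal solution of the program and an antiderivative $\Gamma$ of $\gamma$. Choose $w\in\Delta([n])$ minimizing
\begin{equation}\label{eq_lots}
\frac12\sum_j\Gamma\big(y_j(w)\big)+\alpha\,w\cdot\tau,
\end{equation}
where $\tau=0$ if no targets are given. Draw the $k$ seats independently from $w$. On each issue, decide $+1$ with probability $(1+H(s))/2$, where $s$ lists the votes of the seat holders.
\end{definition}

Here the weights are selection probabilities. By~\eqref{eq_known}, the rule is $t$-local.

\begin{theorem}\label{th_exact}
For binary issues and all $k,t\ge1$,
$$\min\big\{\AR(g):\ g\text{ is a $t$-local $k$-committee rule}\big\}=V(k,t),$$
and weighted sortition attains the minimum. It also meets feasible targets within $V(k,t)$. If $\tau=0$ and $w$ is chosen from $W$, it approximates the maxmin objective $\SC_W$ within $V(k,t)$.
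\end{theorem}
\begin{proof}[Proof sketch (see Appendix~\ref{app_exact})]
Sum~\eqref{eq_program} over the issues. The first-order condition for~\eqref{eq_lots} controls the sum of the last terms for all voters simultaneously, which gives the upper bound. A solution of the dual program is a distribution of triples $(y,x,z)$ whose moments make a voter with opinions $x$ indistinguishable, in groups of at most $t$, from a crowd with margins $y$. It yields a profile like that of Example~\ref{ex_hidden}, and hence a matching lower bound.
\end{proof}

To evaluate the program, we need two quantities. Let $M_k\in\B_k$ be the mean decision under simple majority with fair tie-breaking, and put
$$\rho_k=\sup_{0\le y<1}\frac{1-yM_k(y)}{1-y},\qquad E_t=\min_{\deg P\le t}\ \max_{|y|\le1}\big||y|-P(y)\big|.$$
The first is the ratio of $k$-sortition for the total cost when members are drawn independently; for instance $\rho_3\approx1.316$ \citep{MST}. For the second, $E_1=\frac12$, $E_2=\frac18$, and $tE_t$ converges to Bernstein's constant $0.2801\ldots$ \citep{Bernstein,VC}.

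\begin{theorem}\label{th_values}
There are absolute constants $K$ and $k_0$ such that the following hold for all $k,t\ge1$.
\begin{enumerate}
\item[(a)] $\max\{\rho_k,\,1+2E_t\}\le V(k,t)\le 1+2E_t+Kt/k$. The upper bound is achieved, also for feasible targets, by a $t$-local rule with a deterministic committee.
\item[(b)] $V(k,t)=1+\Theta\big(\frac1t+\frac1{\sqrt k}\big)$.
\item[(c)] $V(k,t)=\rho_k$ for $t>k$, with simple majority as an optimal internal rule.
\item[(d)] $V(k,1)=2$ for all $k$, and $V(k,2)=\frac54$ for all $k\ge k_0$.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof sketch (see Appendix~\ref{app_exact})]
Eliminating $\varphi$ from~\eqref{eq_program} gives $\alpha\ge1$ and $0\le\alpha|y|-y\gamma(y)\le\alpha+\beta-1$. So a good rule yields a good polynomial approximation of $|y|$. Conversely, the best approximation gives a polynomial $\gamma$ for which~\eqref{eq_program} holds with $\alpha=1$, $\beta=2E_t$ and $\varphi(y)=y+(1-|y|)\gamma(y)$. This $\varphi$ need not lie in $\B_k$, but a committee can apply it to its own margin, and Lemma~\ref{lm_exchange} then loses only $O(t/k)$. For $t=2$ there is enough slack to replace $\varphi$ by a polynomial.
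\end{proof}

\begin{corollary}[three members]
For every profile of binary issues and every lottery $\sigma$, there are selection probabilities such that the simple majority of three independently drawn voters gives each voter at most $1.316$ times her cost under $\sigma$, in expectation.
\end{corollary}

\section{Discussion}\label{sec_discussion}

For the total cost, \citet{MST} found that the worst case improves with the size of the committee and not with knowledge of distances. For the worst-off voter, size and knowledge are both needed. By Theorem~\ref{th_values}, a ratio of $1+\varepsilon$ on binary issues takes $\Theta(1/\varepsilon^2)$ seats and agreement statistics of order $\Theta(1/\varepsilon)$, and neither can substitute for the other. Corollary~\ref{cor_recall} shows that repeated feedback from the voters can replace the statistics.

Some assumption on the metric is needed in Theorem~\ref{th_div}. Take a large set $U$ and add a point $z_S$ for each $n$-element subset $S\subseteq U$. Put $z_S$ at distance $1$ from the elements of $S$, and let all other distances between distinct points be $2$. Voters placed at random distinct points of $U$ are equidistant and have $\opt\le1$. Any outcome is at distance $2$ from all but at most $n$ points of $U$, so a non-member's expected cost tends to $2$ as $U$ grows. Hence no distance-based rule with fixed $k$ beats $2$ on all metric spaces.

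Our rules give voters unequal weights or unequal chances of being seated, and we have not analyzed the incentives to misreport. For rankings, the internal rules solve optimization problems over all lotteries, and we do not claim that they can be computed efficiently. We have also not determined the least $k_0$ in Theorem~\ref{th_values}. The most interesting remaining question is the analogue of Theorem~\ref{th_exact} under logical constraints, where we do not know how much statistics of order $t>2$ help.

\appendix

\section{Proofs for Section~\ref{sec_pareto}}\label{app_pareto}

\begin{proof}[Proof of Theorem~\ref{th_pareto}]
Let $\Psi(\mu)=\min_{\pi}F(\mu,\pi)$. Fix a committee $\mu$ and put $\pi=h_\eta(\mu)$. Since $d(\pi,\pi)\le2d(\mu,\pi)$, every lottery $\sigma$ satisfies
\begin{equation}\label{eq_own_cost}
0\le(1-\eta)\,d(\mu,\pi)\le\Psi(\mu)\le F(\mu,\sigma)\le d(\mu,\sigma).
\end{equation}

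Next we estimate the effect of passing a seat. Let $\pi+q$ be any lottery, so that $q$ has mass zero. The first-order condition at $\pi$ is $d(\mu,q)-\eta\,d(\pi,q)\ge0$. Hence
$$F(\mu,\pi+q)=F(\mu,\pi)+d(\mu,q)-\eta\,d(\pi,q)-\frac\eta2d(q,q)\ge\Psi(\mu)-\frac\eta2d(q,q).$$
Passing a seat from $c$ to $i$ adds the measure $u=(\delta_{x_i}-\delta_{x_c})/k$ to $\mu$. Therefore
$$F(\mu^{c\to i},\pi+q)\ge\Psi(\mu)+d(u,\pi)+d(u,q)-\frac\eta2d(q,q)\ge\Psi(\mu)+d(u,\pi)+\frac{d(u,u)}{2\eta},$$
where the last step is the negative-type inequality $d(u-\eta q,u-\eta q)\le0$. We have $d(u,u)=-2d(x_i,x_c)/k^2$. Minimizing over $q$, we obtain
\begin{equation}\label{eq_step}
k\big[\Psi(\mu^{c\to i})-\Psi(\mu)\big]\ge d(x_i,\pi)-d(x_c,\pi)-\frac{d(x_i,x_c)}{\eta k}.
\end{equation}

Average~\eqref{eq_step} over $c$ with weights $\mu_c$, and use~\eqref{eq_own_cost} together with $d(x_i,\mu)\le d(x_i,\sigma)+d(\mu,\sigma)$. This gives
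$$d(x_i,\pi)\le\Big(\frac1{1-\eta}+\frac1{\eta k}\Big)d(\mu,\sigma)+\frac1{\eta k}\,d(x_i,\sigma)+\partial_i\Psi(\mu).$$
Lemma~\ref{lm_exchange} with $\tau_i=d(x_i,\sigma)$ now provides a committee with the factor
$$\frac1{1-\eta}+\frac2{\eta k}=(1+s)+s(1+s)=(1+s)^2.\qedhere$$
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor_recall}]
Let $R=\opt(X)$. By~\eqref{eq_own_cost}, $0\le\Psi\le R$, and the best-off member $c$ has $d(x_c,\pi)\le d(\mu,\pi)\le R/(1-\eta)$. Any two voters are within distance $2R$. So by~\eqref{eq_step}, a round with lottery $\pi$ changes $\Psi$ by at least $\big(\EC(\pi)-(1+s)^2R\big)/k$. The total change over $T$ rounds is at most $R$, so in some round $\EC(\pi)\le(1+s)^2R+kR/T$.
\end{proof}

\section{Proofs for Section~\ref{sec_div}}\label{app_div}

The first lemma below and Lemma~\ref{lm_hidden} are stated in the generality needed for Section~\ref{sec_exact}, whose notation they use.

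\begin{lemma}\label{lm_phi}
Let $\gamma$ be an odd function with $0\le\gamma(y)\le1$ and $y(1-\gamma(y))\le\beta$ on $[0,1]$. Then $\varphi(y)=y+(1-|y|)\gamma(y)$ takes values in $[-1,1]$ and satisfies~\eqref{eq_program} with $\alpha=1$.
\end{lemma}
\begin{proof}
The inequality is invariant under changing the signs of $x,y,z$ together, so let $y\ge0$. Then $y\le\varphi(y)\le1$. The quantity $1-x\varphi(y)-(y-x)\gamma(y)$ equals $1-y\le1-yz$ for $x=1$. For $x=-1$ it equals $1+y-2y\gamma(y)$. This is at most $1+y$, as required for $z=-1$, and at most $1-y+2\beta$, as required for $z=1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm_quarter}]
By the minimax theorem, it suffices to find, for each distribution of the pair $(x,z)$, a lottery that satisfies~\eqref{eq_quarter} in expectation. Let $\xi$ and $\zeta$ be the marginals of $x$ and $z$, and let $D=\E\,d(x,z)$. The negative-type inequality for $\mu-\frac12(\xi+\zeta)$ reads
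$$d(\mu,\xi)+d(\mu,\zeta)-d(\mu,\mu)\ge\tfrac14d(\xi,\xi)+\tfrac12d(\xi,\zeta)+\tfrac14d(\zeta,\zeta).$$
If $z'$ is drawn from $\zeta$ independently of $(x,z)$, then $d(x,z')\le d(x,z)+d(z,z')$. Thus $D+d(\zeta,\zeta)\ge d(\xi,\zeta)$. Adding $D/4$ to both sides of the display, we get
$$d(\mu,\zeta)+\tfrac14D+d(\mu,\xi)-d(\mu,\mu)\ge\tfrac14d(\xi,\xi)+\tfrac34d(\xi,\zeta)=d\big(\xi,\tfrac14\xi+\tfrac34\zeta\big).$$
So the lottery $\frac14\xi+\frac34\zeta$ works.

For binary issues, apply Lemma~\ref{lm_phi} with $\gamma(y)=y$ and $\beta=\frac14$. If $y_j$ are the margins of $\mu$, then $d(\mu,x)-d(\mu,\mu)=\frac12\sum_j(y_j-x_j)y_j$. Hence half the sum of~\eqref{eq_program} over the issues is~\eqref{eq_quarter}, for any lottery with mean decisions $\varphi(y_j)=2y_j-y_j|y_j|$. A minority of share $p=(1-|y|)/2$ then wins with probability $(1-|y|)^2/2=2p^2$.
\end{proof}

\begin{lemma}\label{lm_hidden}
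Let $\lambda$ be a nonzero, finitely supported measure with nonnegative rational masses on triples $(y,x,z)$, where $y\in[-1,1]$ is rational and $x,z\in\{-1,1\}$. Suppose that, for some $A,B>0$,
\begin{gather}
\int(y-x)\,y^r\,d\lambda=0\quad\text{for all odd $r$ with } 1\le r<t,\label{eq_moments}\\
\int(1-yz)\,d\lambda\le B,\qquad\int(1-xz)\,d\lambda\le B,\qquad\int\big(1-x\varphi(y)\big)\,d\lambda\ge A\quad\text{for all }\varphi\in\B_k.\notag
\end{gather}
Then for every $n>k$ and every $t$-local $k$-committee rule $g$, there are a profile $X$ with $n$ voters and a deterministic outcome $z^*$ such that $\EC(\pi_g(X))>0$ and
$$\EC\big(\pi_g(X)\big)\ge\Big(1-\frac kn\Big)\frac AB\,\EC(z^*).$$
\end{lemma}
\begin{proof}
Rescaling $\lambda$, $A$ and $B$ together, we may assume that $\lambda$ is a probability measure.

\emph{The profiles.} For a voter $i$, generate a random issue as follows. Draw $(y,x,z)$ from $\lambda$. Voter $i$ votes $x$, the others vote independently with mean $y$, and the benchmark decision is $z$. All probabilities are rational. So for a suitable $m$, the same for all $i$, there are a profile $X^i$ and an outcome $z^*$ such that a uniformly chosen issue has exactly this distribution. The outcome $z^*$ costs $\frac m2\E(1-xz)$ to voter $i$ and $\frac m2\E(1-yz)$ to each of the others. Thus $\EC(z^*)\le mB/2$.

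\emph{The rule cannot tell them apart.} Let $|S|\le t$ be even. In $X^i$ we have $N_S=m\,\E y^{|S|}$ if $i\notin S$, and $N_S=m\,\E xy^{|S|-1}$ if $i\in S$. These are equal by~\eqref{eq_moments}. Hence $g$ uses the same distribution of $(C,h)$ for all the profiles $X^i$ and all reorderings of their issues. Fix a voter $i$ who is seated with probability at most $k/n$ under this distribution.

\emph{The cost of voter $i$.} Reorder the issues of $X^i$ uniformly at random, and fix a pair $(C,h)$ with $i$ not in $C$. For a pattern $s$ of votes of the distinct members of $C$, let $u(s)$ be the average vote of $i$ over the issues of $X^i$ with this pattern, and let $u(s)=0$ if there are none. Condition on all the votes of the committee, and let $s^j$ be the pattern in position $j$. The issue in this position is uniform among the issues with pattern $s^j$, so the vote of $i$ on it has conditional mean $u(s^j)$. Whatever $h$ decides, the expected cost of $i$ is therefore at least
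$$\frac12\sum_j\big(1-|u(s^j)|\big)=\frac m2\,\E\big[1-x\sgn u(s)\big],$$
where $s$ is the committee's pattern on the random issue described above. Given $(y,x,z)$, this pattern consists of at most $k$ independent signs with mean $y$. So the right-hand side equals $\frac m2\E[1-x\varphi(y)]$ for some $\varphi\in\B_k$, and is at least $mA/2$.

Averaging over $(C,h)$, the expected cost of $i$ is at least $(1-k/n)\,mA/2$. The same bound holds for some fixed order of the issues, and we reorder $z^*$ accordingly.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th_div}]
\emph{Upper bound.} For $\Psi(\mu)=\frac12d(\mu,\mu)$, bilinearity gives
$$k\big[\Psi(\mu^{c\to i})-\Psi(\mu)\big]=d(\mu,x_i)-d(\mu,x_c)-\frac{d(x_i,x_c)}k.$$
Averaging over $c$, we find that for every lottery $\sigma$,
$$d(\mu,x_i)-d(\mu,\mu)=\partial_i\Psi(\mu)+\frac{d(\mu,x_i)}k\le\partial_i\Psi(\mu)+\frac{d(\mu,\sigma)+d(x_i,\sigma)}k.$$
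Average~\eqref{eq_quarter} over $z$ drawn from $\sigma$ and substitute this bound. The result is~\eqref{eq_exchange} with $a=1+\frac1k$ and $b=\frac14+\frac1k$, and Lemma~\ref{lm_exchange} applies.

\emph{Lower bound for binary issues.} Fix a rational $\theta\in(0,1)$. Let $\lambda$ consist of three parts:
\begin{itemize}
\item mass $1$ with $y=0$ and $x=z$ a uniform sign;
\item mass $4$ with $y=\frac12$, $x$ a uniform sign, and $z=1$;
\item mass $1/(\theta(1-\theta))$ with $y=\theta$ and $x=z=1$.
\end{itemize}
Then $\int(y-x)y\,d\lambda=0+1-1=0$. Also $\int(1-yz)\,d\lambda=3+1/\theta$ and $\int(1-xz)\,d\lambda=4$. For any $\varphi$ with values in $[-1,1]$ we have $\int(1-x\varphi(y))\,d\lambda\ge1+4$. Apply Lemma~\ref{lm_hidden} with $t=2$, $A=5$, $B=3+1/\theta$, and let $\theta\to1$.

\emph{Lower bound for rankings.} Split $2m$ items into $m$ pairs. Encode $x\in\{-1,1\}^m$ by the ranking that lists the pairs in a fixed order and orders pair $j$ according to $x_j$. This preserves distances. Decode an arbitrary ranking by reading off the order within each pair; this does not increase its distance to any encoded ranking. A distance-based rule for rankings thus yields one for binary issues in which no voter's cost is larger. The outcome $z^*$ of Lemma~\ref{lm_hidden} keeps its cost when encoded, so the lower bound transfers.
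\end{proof}

\section{Proofs for Section~\ref{sec_exact}}\label{app_exact}

\begin{proof}[Proof of Theorem~\ref{th_exact}]
\emph{Compactness.} Fix a set $Y_0$ of $t$ rational points in $(-1,1)$. For $Y_0\subseteq Y\subseteq[-1,1]$ and $\rho>0$, let $\mathcal F(Y,\rho)$ be the set of admissible $(\alpha,\beta,H,\gamma)$ with $\alpha+\beta\le\rho$ that satisfy~\eqref{eq_program} for $y\in Y$. The left-hand side of~\eqref{eq_program} is nonnegative, so $(x-y)\gamma(y)\le2\rho$ for $x=\pm1$ and $y\in Y_0$. This bounds $\gamma$ at $t$ points and hence bounds its coefficients. Thus $\mathcal F(Y,\rho)$ is compact. With Example~\ref{ex_RD}, this shows that the minimum defining $V(k,t)$ is attained.

\emph{Upper bound.} Let $w$ minimize~\eqref{eq_lots} over a nonempty closed convex set $W\subseteq\Delta([n])$, and write $y_j=y_j(w)$. For every $v\in W$, the derivative of~\eqref{eq_lots} in the direction $v-w$ is nonnegative; this does not require $\Gamma$ to be convex. That is,
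$$\frac12\sum_j\big(y_j-y_j(v)\big)\gamma(y_j)\le\alpha\,(v-w)\cdot\tau.$$
The lottery $\pi$ produced by weighted sortition has mean decision $\varphi(y_j)$ on issue $j$. Apply~\eqref{eq_program} to $(y_j,x_{i,j},z_j)$, take half the sum over $j$, and average over $i$ drawn from $v$ and $z$ drawn from a lottery $\sigma$. Together with the last display, this gives
$$d(v,\pi)\le\alpha\,d(w,\sigma)+\beta\,d(v,\sigma)+\alpha\,(v-w)\cdot\tau.$$
For $\tau=0$ we obtain $\SC_W(\pi)\le(\alpha+\beta)\SC_W(\sigma)$; the egalitarian cost is the case $W=\Delta([n])$. For feasible targets, take $W=\Delta([n])$, let $\sigma$ meet the targets, and let $v$ be concentrated on $i$. Since $d(w,\sigma)\le w\cdot\tau$, we get $d(x_i,\pi)\le(\alpha+\beta)\tau_i$.

\emph{Lower bound.} Let $0<\rho<V(k,t)$. There is a finite rational set $Y\supseteq Y_0$ with $\mathcal F(Y,\rho)$ empty. Otherwise these compact sets would have the finite intersection property, and a common point would satisfy~\eqref{eq_program} at all rational $y$, and so at all $y$ by continuity.

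The program restricted to $Y$ is a feasible finite linear program with rational data and value $A>\rho$. By linear programming duality, its constraints~\eqref{eq_program} have rational multipliers $\lambda(y,x,z)\ge0$ such that $A$ is the minimum of
$$\int\big(1-x\varphi(y)\big)d\lambda+\alpha\Big(1-\int(1-yz)\,d\lambda\Big)+\beta\Big(1-\int(1-xz)\,d\lambda\Big)-\int(y-x)\gamma(y)\,d\lambda$$
over $\alpha,\beta\ge0$, $\varphi\in\B_k$, and odd $\gamma$ of degree less than $t$. Since the minimum is finite, the coefficients of $\alpha$ and $\beta$ are nonnegative and~\eqref{eq_moments} holds. Taking $\alpha=\beta=0$ shows that $\int(1-x\varphi(y))\,d\lambda\ge A$ for all $\varphi\in\B_k$. Lemma~\ref{lm_hidden} with $B=1$ gives $\AR(g)\ge(1-k/n)\rho$ for every $t$-local $k$-committee rule $g$. Let $n\to\infty$ and $\rho\to V(k,t)$.
\end{proof}

We need two more lemmas to evaluate the program.

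\begin{lemma}\label{lm_majority}
For $\varphi\in\B_k$ and $y\in[0,1]$, we have $\frac12\big(\varphi(y)-\varphi(-y)\big)\le M_k(y)\le y\sqrt k$. Consequently $\rho_k\ge1+\frac1{4\sqrt k}$.
\end{lemma}
\begin{proof}
Let $P_y$ be the law of $k$ independent signs with mean $y$. The difference $\varphi(y)-\varphi(-y)=\sum_sH(s)\big(P_y(s)-P_{-y}(s)\big)$ is maximized by $H(s)=\sgn\sum_\ell s_\ell$. This proves the first inequality and shows that $M_k(y)$ is the total variation distance between $P_y$ and $P_{-y}$. Since $\sum_s\sqrt{P_y(s)P_{-y}(s)}=(1-y^2)^{k/2}$, the Cauchy--Schwarz inequality gives $M_k(y)\le\sqrt{1-(1-y^2)^k}\le y\sqrt k$. Finally, $\rho_k\ge1+y(1-M_k(y))$, and we take $y=1/(2\sqrt k)$.
\end{proof}

The next proof uses three classical facts \citep{DeVL}. The error of the best approximation of a continuous function on an interval by polynomials of degree at most $r$ attains its maximal absolute value with alternating signs at $r+2$ points (Chebyshev). If $p$ has degree at most $t$ and $|p|\le1$ on $[-1,1]$, then on this interval $|p'(y)|\le t/\sqrt{1-y^2}$ (Bernstein) and $|p'(y)|\le t^2$ (Markov).

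\begin{lemma}\label{lm_polynomial}
For every $t\ge1$ there is an odd polynomial $\gamma$ of degree less than $t$ such that $0\le\gamma(y)\le1$ and $y(1-\gamma(y))\le2E_t$ on $[0,1]$, and $\max_{[-1,1]}|\gamma'|=O(t)$.
\end{lemma}
\begin{proof}
For $t=1$ take $\gamma=0$. Otherwise let $r=\lfloor t/2\rfloor\ge1$. By symmetrization, a best approximation of $|y|$ has the form $Q(y^2)$, where $Q$ is the best approximation of $\sqrt s$ on $[0,1]$ of degree at most $r$. The error $e(s)=\sqrt s-Q(s)$ alternates between $\pm E_t$ at $r+2$ points.

Put $f(s)=1/(2\sqrt s)$. The $r$-th derivative of $e'=f-Q'$ does not vanish, so by Rolle's theorem $e'$ has at most $r$ zeros in $(0,1)$. Hence the alternation points are $0<s_1<\dots<s_r<1$, endpoints included, and $e'(s_\ell)=0$ for each $\ell$. Since $e$ increases near $0$, we have $e(0)=-E_t$ and $e(s_1)=E_t$. In particular $Q(0)=E_t$.

Define $\gamma(y)=\big(Q(y^2)-Q(0)\big)/y$, an odd polynomial of degree at most $2r-1<t$. On $[0,1]$,
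\begin{equation}\label{eq_error}
y\big(1-\gamma(y)\big)=e(y^2)+E_t\in[0,2E_t],
\end{equation}
which also gives $\gamma\le1$.

To see that $\gamma\ge0$, note that $Q'$ interpolates $f$ at $s_1,\dots,s_r$. In Newton's form,
$$Q'(s)=\sum_{\ell=1}^rf[s_1,\dots,s_\ell]\,(s-s_1)\cdots(s-s_{\ell-1}).$$
The divided difference $f[s_1,\dots,s_\ell]$ has the sign of $f^{(\ell-1)}$, which is $(-1)^{\ell-1}$. So every term is positive for $s<s_1$. Thus $Q$ increases on $[0,s_1]$, and $\gamma\ge0$ on $[0,\sqrt{s_1}]$. At $y=\sqrt{s_1}$ the expression~\eqref{eq_error} equals $2E_t$, so $\sqrt{s_1}\ge2E_t$. For larger $y$, \eqref{eq_error} gives $y\gamma(y)\ge y-2E_t\ge0$.

Finally, $|\gamma|\le1$ on $[-1,1]$, so Bernstein's inequality gives $|\gamma'|\le2t$ on $[-\frac12,\frac12]$. On $[\frac12,1]$ we have $|1-\gamma|\le4E_t$ by~\eqref{eq_error}. Markov's inequality, rescaled to this interval, gives $|\gamma'|\le16t^2E_t=O(t)$ there. The interval $[-1,-\frac12]$ is symmetric.
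\end{proof}

\begin{proof}[Proof of Theorem~\ref{th_values}]
\emph{Part (a), lower bounds.} Consider any solution of~\eqref{eq_program} with $\varphi\in\B_k$, and let $y\in[0,1)$. Take $z=1$ and average over $x$ with mean $y$. This gives $1-y\varphi(y)\le(\alpha+\beta)(1-y)$. In the same way, at $-y$ with $z=-1$, we get $1+y\varphi(-y)\le(\alpha+\beta)(1-y)$. Averaging the two and using Lemma~\ref{lm_majority}, we obtain $\alpha+\beta\ge\rho_k$.

For the second bound, we use three special cases of~\eqref{eq_program}:
\begin{itemize}
\item $y=0$, with $z=x$ a uniform sign, gives $\alpha\ge1$;
\item $x=z=1$ gives $0\le1-\varphi(y)\le(1-y)(\alpha-\gamma(y))$, so $\gamma\le\alpha$ on $[0,1]$;
\item $z=1$, with $x$ a uniform sign, gives $1\le\alpha(1-y)+\beta+y\gamma(y)$.
\end{itemize}
As $y\gamma(y)$ is even, it follows that $0\le\alpha|y|-y\gamma(y)\le\alpha+\beta-1$ on $[-1,1]$. After adding a constant, the polynomial $y\gamma(y)/\alpha$ of degree at most $t$ approximates $|y|$ within $(\alpha+\beta-1)/(2\alpha)$. Hence $\alpha+\beta\ge1+2\alpha E_t\ge1+2E_t$.

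\medskip
\emph{Part (a), upper bound.} Take $\gamma$ from Lemma~\ref{lm_polynomial}, and let $L=\max_{[-1,1]}|\gamma'|$ and $\Gamma'=\gamma$. Take $\varphi$ from Lemma~\ref{lm_phi} with $\beta=2E_t$. Let $h(\mu)$ decide the issues independently with means $\varphi(y_j)$, where $y_j=y_j(\mu)$, and let $\Psi(\mu)=-\frac12\sum_j\Gamma(y_j)$. Summing~\eqref{eq_program} over the issues, we get
$$d\big(x_i,h(\mu)\big)\le d(\mu,\sigma)+2E_t\,d(x_i,\sigma)+\frac12\sum_j(y_j-x_{i,j})\gamma(y_j).$$
Passing a seat from $c$ to $i$ changes $y_j$ by $(x_{i,j}-x_{c,j})/k$, and $\sum_j(x_{i,j}-x_{c,j})^2=4d(x_i,x_c)$. By Taylor's formula,
$$k\big[\Psi(\mu^{c\to i})-\Psi(\mu)\big]\ge\frac12\sum_j(x_{c,j}-x_{i,j})\gamma(y_j)-\frac Lk\,d(x_i,x_c).$$
Averaging over $c$ and using the triangle inequality, we obtain~\eqref{eq_exchange} with $a=1+L/k$ and $b=2E_t+L/k$. By~\eqref{eq_known}, a $t$-local rule can maximize $\Psi(\mu)-a\,\mu\cdot\tau$. By Lemma~\ref{lm_exchange}, it then meets feasible targets within $1+2E_t+2L/k$. By Theorem~\ref{th_exact}, this number is at least $V(k,t)$.

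\medskip
\emph{Part (b).} The lower bound follows from (a), Lemma~\ref{lm_majority}, and $E_t=\Theta(1/t)$. For the upper bound, note that $V(k,t)$ is nonincreasing in $t$, and apply (a) with $\min\{t,\lceil\sqrt k\rceil\}$ in place of $t$.

\medskip
\emph{Part (c).} The function $M_k$ is an odd polynomial of degree at most $k<t$, and
$$1-xM_k(y)=1-yM_k(y)+(y-x)M_k(y)\le\rho_k(1-|y|)+(y-x)M_k(y).$$
Since $1-|y|\le1-yz$, condition~\eqref{eq_program} holds with $\varphi=\gamma=M_k$, $\alpha=\rho_k$, and $\beta=0$. This matches the lower bound in (a).

\medskip
\emph{Part (d).} The equality $V(k,1)=2$ follows from (a) and Example~\ref{ex_RD}. Since $E_2=\frac18$, it remains to satisfy~\eqref{eq_program} with $\alpha=1$, $\beta=\frac14$, $\gamma(y)=y$, and some $\varphi\in\B_k$. Define
\begin{gather*}
U(y)=\tfrac1{54}\big(54+129y+72y^2-86y^3-120y^4-40y^5\big),\\
G(y)=y^2(1-2y)^2(1-y)^2\,U(y),\qquad\varphi(y)=2y-y^2+G(y).
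\end{gather*}
We have $(1-2y)^2(1-y)^2=1-6y+13y^2-12y^3+4y^4$. Multiplying by $U$, one checks that the coefficients of $y^2,y^4,y^6,y^8$ vanish. So the even part of $G$ is $y^2$, and $\varphi$ is odd. It is therefore enough to consider $y\in[0,1]$, where~\eqref{eq_program} is equivalent to
$$0\le G(y)\le\min\big\{2y^2,\ \tfrac12(1-2y)^2\big\}.$$
On $[0,1]$ we have $54U\ge54+201y^2-246y^2>0$ and $U\le1+4y$. Thus $G\ge0$. The two upper bounds follow from $(1-y)(1+4y)\le\frac{25}{16}$ and $y^2(1-y)^2U\le\frac5{16}$, respectively.

Next we check that $|\varphi|<1$ on $(-1,1)$. As $\varphi\ge0$ on $[0,1]$, it suffices to show that $y^2(1-2y)^2U(y)<1$ there. For $y\le\frac12$ this product is at most $\frac5{64}$. On $[\frac12,1]$ the function $U$ is concave, with $U(1)=\frac16$ and $U'(1)=-\frac{665}{54}>-13$. Writing $y=1-u$, we bound the product by
$$e^{-6u}\Big(\frac16+13u\Big)\le\frac16+\frac{13}{6e}<1.$$

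By a theorem of Bernstein \citep[see][]{PR}, a polynomial that is positive on $[-1,1]$ is a nonnegative combination of $(1+y)^q(1-y)^{k-q}$, $0\le q\le k$, for all sufficiently large $k$. After factoring out the zeros at $\pm1$, this applies to both $1+\varphi$ and $1-\varphi$. So there is $k_0$ such that for $k\ge k_0$ the unique expansion
$$\varphi(y)=\sum_{q=0}^kH_q\binom kq\Big(\frac{1+y}2\Big)^q\Big(\frac{1-y}2\Big)^{k-q}$$
has $1\pm H_q\ge0$ for all $q$. Setting $H(s)=H_q$ when $s$ has $q$ positive entries shows that $\varphi\in\B_k$.
\end{proof}

\end{document}
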